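\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Sharp dilation factors for tests of convex order]{Sharp dilation factors for quantile and finite transport tests of convex order against a symmetric measure}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $\mu,\nu$ be probability measures on $\R^d$ with finite first moments, where $\mu$ is centred and $\nu$ is symmetric. Suppose that for every $u\in\R^d$ the quantile function of $|\langle u,\cdot\rangle|$ under $\mu$ lies below the one under $\nu$. We prove that $\mu$ is then dominated in convex order by $\nu$ dilated by a constant multiple of $d^{2/3}$, and that this order of growth is optimal. We also determine what remains of the optimal transport characterization of convex order due to Wiesel and Zhang when the test measure has at most $k+1$ atoms. If the tails of all seminorms under $\nu$ decay uniformly with index $q>1$, $q\neq2$, then these tests imply convex order after a dilation of order
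\[
\sqrt d+(d/k)^{2/(2+q)}(\log 2k)^{q/(2+q)},
\]
and this is optimal whenever $k$ is at most polynomial in $d$. Without a tail assumption no fixed $k$ gives a factor below $d$, and $d$ is the exact factor for unconditional $\nu$. The main tool is a weighted random sampling of John's decomposition of the identity.
\end{abstract}

\maketitle

\section{Introduction and main results}

Let $\mu$ and $\nu$ belong to the set $\mathcal P_1(\R^d)$ of probability measures with finite first moment. We write $\mu\preceq_c\nu$ if $\int f\,d\mu\le\int f\,d\nu$ for every convex $f:\R^d\to\R$. By \cite{strassen}, this is the condition under which $\mu$ and $\nu$ are the marginals of a martingale. On the line it can be read off from the two quantile functions. In general dimension, \cite{wz} extended a result of \cite{carlier} and proved
\begin{align}\label{eq:wz}
\mu\preceq_c\nu\quad\Longleftrightarrow\quad C(\mu,\rho)\le C(\nu,\rho)\ \text{ for all boundedly supported }\rho,
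\end{align}
where $C(\mu,\rho)$ is the supremum of $\int\langle x,z\rangle\,d\pi$ over the couplings $\pi$ of $\mu$ and $\rho$. They recover the one-dimensional quantile criterion from \eqref{eq:wz}, and their algorithms search over measures $\rho$ with a fixed number of atoms.

This raises two questions. How much do quantile functions say about convex order when $d>1$? And what has been certified once all test measures with a given number of atoms have been checked? We measure the answers by the dilation that is needed to obtain convex order. For $\lambda>0$ let $\nu_\lambda$ be the image of $\nu$ under $y\mapsto\lambda y$. We call $\nu$ symmetric if it is invariant under $y\mapsto-y$. For $q\ge1$ and $d,k\in\N$ put
\[
\Lambda_q(d,k):=\sqrt d+\Big(\frac dk\Big)^{\frac2{2+q}}(\log 2k)^{\frac q{2+q}}.
\]

Let $\mathcal S_k$ be the set of seminorms $M(x)=\max_{j\le k}|\langle u_j,x\rangle|$ with $u_1,\dots,u_k\in\R^d$, and define
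\[
\mu\sqsubseteq_k\nu\quad:\Longleftrightarrow\quad \mu(M>1)\le\nu(M>1)\ \text{ for all }M\in\mathcal S_k.
\]
For $k=1$ this says that the quantile functions of $|\langle u,\cdot\rangle|$ are ordered for every $u$. In the language of \cite{birnbaum}, every projection of $\mu$ is more peaked than the corresponding projection of $\nu$.

\begin{theorem}\label{thm:quantile}
Let $d,k\in\N$.
\begin{enumerate}[(i)]
\item Let $\mu,\nu\in\mathcal P_1(\R^d)$, with $\mu$ centred and $\nu$ symmetric. If $\mu\sqsubseteq_k\nu$, then $\mu\preceq_c\nu_\lambda$ for $\lambda=256\,\Lambda_1(d,k)$.
\item If $k\le d^\alpha$, then there are symmetric $\mu,\nu\in\mathcal P_1(\R^d)$ such that $\mu\sqsubseteq_k\nu$ and $\mu\npreceq_c\nu_\lambda$ for all $\lambda\le c\,\Lambda_1(d,k)$. Here $c>0$ depends only on $\alpha>0$.
\end{enumerate}
In particular, the optimal factor for $k=1$ has order $d^{2/3}$.
\end{theorem}

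For the second question, define
\[
\mu\preceq_k\nu\quad:\Longleftrightarrow\quad C(\mu,\rho)\le C(\nu,\rho)\ \text{ for all $\rho$ supported on at most $k+1$ points}.
\]
Unlike $\sqsubseteq_k$, this relation is necessary for convex order. How close it is to being sufficient depends on the tails of $\nu$. Given $q>1$ and $A\ge1$, we say that $\nu$ has \emph{$(q,A)$-tails} if
\begin{align}\label{eq:tails}
\nu(\|y\|>t)\le A\,t^{-q}\,\nu(\|y\|>1)\qquad\text{for all }t\ge1
\end{align}
holds for every seminorm with $\nu(\|y\|>1)\le1/4$. Log-concave vectors, and their products with an independent Pareto variable of index $q$, have this property with $A$ depending only on $q$, see Lemma \ref{lem:lc}.

\begin{theorem}\label{thm:atoms}
Let $d,k\in\N$ and $q>1$, $q\ne2$.
\begin{enumerate}[(i)]
\item Let $\mu,\nu\in\mathcal P_1(\R^d)$, where $\nu$ is symmetric and has $(q,A)$-tails. If $\mu\preceq_k\nu$, then $\mu\preceq_c\nu_\lambda$ for $\lambda=L\,\Lambda_q(d,k)$. Here $L$ depends only on $q$ and $A$.
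\item If $k\le d^\alpha$, then there are symmetric $\mu,\nu\in\mathcal P_1(\R^d)$ such that $\nu$ has $(q,A_q)$-tails, $\mu\preceq_k\nu$, and $\mu\npreceq_c\nu_\lambda$ for all $\lambda\le c\,\Lambda_q(d,k)$. Here $A_q$ depends only on $q$, and $c>0$ only on $q$ and $\alpha$.
\end{enumerate}
\end{theorem}

The exponent $2/(2+q)$ tends to $2/3$ as $q\downarrow1$. If the tail assumption is dropped, the exponent jumps and additional atoms no longer help. Call $\nu$ unconditional if it is invariant under sign changes of the coordinates.

\begin{theorem}\label{thm:jump}
Let $d,k\in\N$ and $\mu,\nu\in\mathcal P_1(\R^d)$. If $\nu$ is unconditional and $\mu\preceq_k\nu$, then $\mu\preceq_c\nu_d$. For every $\lambda<d$ there are finitely supported unconditional $\mu,\nu$ with $\mu\preceq_k\nu$ and $\mu\npreceq_c\nu_\lambda$.
\end{theorem}

We now place these statements in the literature. The relations $\preceq_k$ are a transport version of the comparison by decision problems with boundedly many actions in \cite{blackwell}. The first of them is convex order of all one-dimensional projections, that is, the lift zonoid order of \cite{km}. It does not imply convex order for $d\ge2$, see \cite{eh,pinelis}. \cite{gueant} shows that this failure persists for radial measures.

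Comparisons up to a dilation are known for particular $\nu$. For Gaussian $\nu$, bounds on the tails of projections give convex order with a universal factor. This theorem of \cite{vh} builds on \cite{talagrand} and \cite{liu}; see \cite{st} for a short proof. For the rotation invariant Laplace law and Bernstein-type bounds on the projections, \cite{kc} place the factor between the orders $d^{1/4}$ and $d$. The passage from tails of projections to tails of norms for regular $\nu$ is the subject of \cite{latala}. For arbitrary measures, \cite{ln} give the optimal comparison of weak and strong moments of order $p\ge2$.

Theorem \ref{thm:quantile} is the sharp counterpart of van Handel's theorem for an arbitrary symmetric $\nu$. If one only compares expectations of norms, then John's theorem gives the factor $\sqrt d$. So the exponent $2/3$ is caused by convex functions that are not homogeneous.

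The upper bounds rest on Proposition \ref{prop:john}. Sampling from a decomposition of the identity is a standard device, see \cite{rudelson}, and so is the use of such decompositions for coarse approximation by polytopes, see \cite{barvinok}. The additional ingredients here are the weights $\sqrt{2d/i}$ attached to the samples and their grouping into signed blocks.

Section \ref{sec:dis} explains the exponents and records consequences for norms. The upper bounds in Theorems \ref{thm:quantile} and \ref{thm:atoms} are proved in Section \ref{sec:upper}. Section \ref{sec:lower} contains the matching examples and the proof of Theorem \ref{thm:jump}. The statements of Section \ref{sec:dis} are proved in Section \ref{sec:rem}.

\section{Discussion and consequences}\label{sec:dis}

Since $C(\nu_\lambda,\rho)=\lambda C(\nu,\rho)$, the conclusion $\mu\preceq_c\nu_\lambda$ means that
\[
C(\mu,\rho)\le\lambda\,C(\nu,\rho)\qquad\text{for all boundedly supported }\rho.
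\]
Thus $\Lambda_q(d,k)$ is the approximation ratio incurred by restricting \eqref{eq:wz} to $k+1$ atoms. For $1<q<2$ it falls like a power of $k$ until $k$ reaches $d^{(2-q)/4}$, up to a logarithm. It then stays of order $\sqrt d$ for all polynomial $k$. A bounded ratio requires exponentially many atoms, see Remark \ref{rem:exp}. We do not determine the exact order for superpolynomial $k$, or for $q=2$.

The following informal computation, made rigorous in Section \ref{sec:lower}, shows where $2/3$ comes from. Let $\mu$ spread a tiny mass $\delta$ over the points $\pm e_i$ and put the rest at the origin. Let half of $\nu$ be uniform on $[-1/B,1/B]^d$. This half takes care of every slab that misses substantially more than $B$ of the $e_i$. A slab that misses $B$ of them also misses a constant fraction of the sign vectors scaled by about $B^{-1/2}$. So it suffices for $\nu$ to put mass about $\delta B/d$ on these vectors. After a dilation by $B/2$, the function $(\|x\|_\infty-1/2)_+$ still vanishes on the cube, and the sign vectors contribute about $\delta B^{3/2}/d$ to its integral. This is smaller than its $\mu$-integral $\delta/2$ until $B$ has order $d^{2/3}$.

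The next lemma connects the two families of relations. Part (a) is the duality argument of \cite{wz}, with the number of atoms recorded.

\begin{lemma}\label{lem:basic}
Let $\mu,\nu\in\mathcal P_1(\R^d)$.
\begin{enumerate}[(a)]
\item $\mu\preceq_k\nu$ holds iff $\int f\,d\mu\le\int f\,d\nu$ for every maximum $f$ of $k+1$ affine functions.
\item If $\mu\preceq_k\nu$, then $\int(M-t)_+\,d\mu\le2\int(M-t)_+\,d\nu$ for all $M\in\mathcal S_k$ and $t\ge0$.
\item If $\mu$ is centred, $\nu$ is symmetric and $\mu\sqsubseteq_k\nu$, then $\mu\preceq_k\nu_2$.
\end{enumerate}
\end{lemma}

Symmetry of $\nu$ cannot be dropped from Theorem \ref{thm:quantile}. Indeed, if $\nu$ is the centred measure on $\{-1,n\}$ and $\mu$ is its reflection, then $\mu\sqsubseteq_k\nu$, while $\mu\preceq_c\nu_\lambda$ forces $\lambda\ge n$. For even convex functions, however, our proofs use neither symmetry nor centring. In particular, the next two results need no such assumption.

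\begin{corollary}\label{cor:tails}
Let $\mu,\nu\in\mathcal P_1(\R^d)$ with $\mu\sqsubseteq_1\nu$. Then, with $\Gamma=8\sqrt d$,
\[
\mu(\|x\|>t)\le\Gamma\,\nu(\Gamma\|y\|>t)\qquad\text{for every norm and every }t>0.
\]
The statement fails for $\Gamma<\sqrt{d/12}$.
\end{corollary}

\begin{corollary}\label{cor:norms}
Let $\mu,\nu\in\mathcal P_1(\R^d)$ with $\mu\preceq_k\nu$. Then, with $\lambda=148\,\Lambda_1(d,k)$,
\[
\int(\|x\|-t)_+\,\mu(dx)\le\int(\lambda\|y\|-t)_+\,\nu(dy)\qquad\text{for every norm and every }t\ge0.
\]
For $k\le d^\alpha$ this $\lambda$ is optimal up to a factor depending only on $\alpha$.
\end{corollary}

\section{Proof of Theorems \ref{thm:quantile} and \ref{thm:atoms}: the upper bounds}\label{sec:upper}

From now on we abbreviate
\[
\ell:=\log 2k,\qquad D:=\frac{40\,d\ell}k,\qquad H_q:=\Big(\frac dk\Big)^{\frac2{2+q}}\ell^{\frac q{2+q}},\qquad\Lambda_q:=\sqrt d+H_q.
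\]
The letters $\epsilon_i$ denote independent uniform signs.

We use the theorem of \cite{john} in the following form. For every seminorm on $\R^d$ there is a finitely supported random vector $U$ such that
\begin{align}\label{eq:john}
|\langle U,x\rangle|\le\|x\|\quad\text{and}\quad d\,\E\langle U,x\rangle^2\ge\|x\|^2\qquad\text{for all }x\in\R^d.
\end{align}
For a norm, choose coordinates in which the Euclidean ball is the ellipsoid of least volume containing the dual unit ball, so that $\|x\|\le|x|$. John's theorem gives points $u_i$ of the dual ball and weights $c_i>0$ with $\sum c_i=d$ and $\sum c_i\langle u_i,x\rangle^2=|x|^2$. Let $U=u_i$ with probability $c_i/d$. For a seminorm, pass to the quotient by its kernel.

\subsection{Weighted sampling of John's decomposition}

\begin{proposition}\label{prop:john}
Let $\|\cdot\|$ be a seminorm on $\R^d$, let $k,R\in\N$, and let
\begin{align}\label{eq:B}
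B\ge3\sqrt d+\frac{4d}{kR}.
\end{align}
There are random seminorms $M_1,\dots,M_R\in\mathcal S_k$ such that for all $x\in\R^d$:
\begin{enumerate}[(a)]
\item $\P(\max_rM_r(x)\ge\|x\|)\ge1/4$;
\item $M_r(x)\le B\|x\|$ for all $r$;
\item for $r\ge2$ and $t>0$,
\[
\P(M_r(x)>t\|x\|)\le2k\exp\Big(-\frac{rkt^2}{16d}\Big)\qquad\text{and}\qquad\E M_r(x)^2\le\frac Dr\|x\|^2.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $U_1,U_2,\dots$ be independent copies of the vector in \eqref{eq:john}, independent of the signs. Set $h:=\lceil2d/(kR)^2\rceil$ and $a_i:=\sqrt{2d/i}$. For $1\le l\le kR$ and $1\le r\le R$ define
\begin{gather*}
I_l:=\{i\in\N:(l-1)^2h<i\le l^2h\},\qquad w_l:=\sum_{i\in I_l}\epsilon_ia_iU_i,\\
M_r(x):=\max_{(r-1)k<l\le rk}|\langle w_l,x\rangle|.
\end{gather*}
The blocks $I_l$ cover $\{1,\dots,2d\}$. If $\|x\|=0$, then all $M_r(x)$ vanish. So we may assume $\|x\|=1$.

(a) The variables $T_i:=2d\langle U_i,x\rangle^2$ take values in $[0,2d]$ and have mean at least $2$. Hence
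\[
\sum_{i=1}^{2d}\P(T_i\ge i)=\E\lfloor T_1\rfloor\ge1.
\]
By independence, with probability at least $1-1/e$ there is an $i\le2d$ with $T_i\ge i$, that is, $a_i|\langle U_i,x\rangle|\ge1$. Condition on $U_1,U_2,\dots$, pick such an $i$, and let $I_l$ be its block. Whatever the other signs are, at least one of the two values of $\epsilon_i$ gives $|\langle w_l,x\rangle|\ge1$. Finally, $(1-1/e)/2>1/4$.

(b) Comparison with an integral gives $\sum_{i\in I_l}i^{-1/2}\le2\sqrt h$. As $\sqrt h\le1+\sqrt{2d}/(kR)$, we obtain $|\langle w_l,x\rangle|\le2\sqrt{2dh}\le B$.

(c) If $r\ge2$ and $l>(r-1)k$, then $l-1\ge rk/2$. Therefore
\[
\sum_{i\in I_l}a_i^2\le4d\log\frac l{l-1}\le\frac{4d}{l-1}\le\frac{8d}{rk}.
\]
Hoeffding's inequality for the signs and a union bound give the tail estimate. Integrating it yields $\E M_r(x)^2\le\frac{16d}{rk}(\ell+1)$. This is at most $D/r$, because $\ell\ge\log2>2/3$.
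\end{proof}

Both upper bounds will follow from one tail inequality.

\begin{lemma}\label{lem:master}
Assume that $\mu(M>1)\le a\,\nu(M>1)$ for all $M\in\mathcal S_k$. Let $R,B$ satisfy \eqref{eq:B} and set $\beta_{r,\theta}:=\min\{B,\sqrt{D/(r\theta)}\}$. Then every seminorm satisfies
\begin{align}\label{eq:master}
\mu(\|x\|>1)\le4a\Big(\nu(B\|y\|>1)+\sum_{r=2}^R\int_0^1\nu(\beta_{r,\theta}\|y\|>1)\,d\theta\Big).
\end{align}
\end{lemma}

\begin{proof}
Proposition \ref{prop:john}(a), Fubini's theorem and the assumption give
\begin{align}\label{eq:first}
\mu(\|x\|>1)\le4\sum_{r=1}^R\E\,\mu(M_r>1)\le4a\int\sum_{r=1}^R\P(M_r(y)>1)\,\nu(dy).
\end{align}
By (b), all terms of the integrand vanish unless $B\|y\|>1$. This handles $r=1$. For $r\ge2$, (c) and Chebyshev's inequality show that
\[
\P(M_r(y)>1)\le\mathbf 1_{\{B\|y\|>1\}}\min\Big\{1,\frac{D\|y\|^2}r\Big\}=\int_0^1\mathbf 1_{\{\beta_{r,\theta}\|y\|>1\}}\,d\theta.\qedhere
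\]
\end{proof}

For $1\le q<2$ we will use the parameters
\begin{align}\label{eq:param}
R_0:=\Big(\frac d{k\ell}\Big)^{\frac q{2+q}},\qquad R:=\lceil R_0\rceil,\qquad B:=4\Lambda_q.
\end{align}
They satisfy \eqref{eq:B}, since $d/(kR_0)=H_q$. We also have $\ell\le k$, $R^{1-q/2}\le1+R_0^{1-q/2}$ and $(d\ell/k)^{q/2}R_0^{1-q/2}=H_q^q$. Consequently
\begin{align}\label{eq:DR}
D^{q/2}R^{1-q/2}\le40^{q/2}\big(d^{q/2}+H_q^q\big)\le(7\Lambda_q)^q.
\end{align}

\subsection{Proof of Theorem \ref{thm:quantile}(i)}

A convex $f\ge0$ with $f(0)=0$ satisfies
\begin{align}\label{eq:scale}
f(ty)\le tf(y)\quad(0\le t\le1),\qquad tf(y)\le f(ty)\quad(t\ge1).
\end{align}
Suppose first that such an $f$ is also even. For $s>0$ the gauge $\|\cdot\|_s$ of the set $\{f\le s\}$ is a seminorm, and $\beta\|y\|_s>1$ is equivalent to $f(\beta y)>s$. Thus
\begin{align}\label{eq:layer}
\int_0^\infty\nu(\beta\|y\|_s>1)\,ds=\int f\,d\nu_\beta\qquad(\beta>0),
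\end{align}
and likewise for $\mu$. Apply Lemma \ref{lem:master} to $\|\cdot\|_s$, with $a=1$ and the parameters \eqref{eq:param} for $q=1$, and integrate over $s$. Using \eqref{eq:scale} and $\beta_{r,\theta}\le B$, we get
\[
\int f\,d\mu\le4\Big(1+\frac1B\sum_{r=2}^R\int_0^1\sqrt{\frac D{r\theta}}\,d\theta\Big)\int f\,d\nu_B\le4\Big(1+\frac{4\sqrt{DR}}B\Big)\int f\,d\nu_B.
\]
By \eqref{eq:DR} the last prefactor is at most $32$. So \eqref{eq:scale} gives $\int f\,d\mu\le\int f\,d\nu_{\lambda'}$ with $\lambda'=128\Lambda_1$.

Now let $f$ be any convex function. Both measures are centred, so we may subtract a supporting affine function at the origin and assume $f\ge0=f(0)$. Let $\bar f(x):=f(x)+f(-x)$. By the even case, the symmetry of $\nu$ and \eqref{eq:scale},
\begin{align}\label{eq:sym}
\int f\,d\mu\le\int\bar f\,d\mu\le\int\bar f\,d\nu_{\lambda'}=2\int f\,d\nu_{\lambda'}\le\int f\,d\nu_{2\lambda'}.
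\end{align}
This proves Theorem \ref{thm:quantile}(i).\qed

\subsection{Proof of Theorem \ref{thm:atoms}(i)}

Let $M\in\mathcal S_k$. If $\nu(M>1)\le1/4$, then Lemma \ref{lem:basic}(b) and \eqref{eq:tails} give
\[
\mu(M>2)\le\int(M-1)_+\,d\mu\le2\int_1^\infty\nu(M>t)\,dt\le\frac{2A}{q-1}\,\nu(M>1).
\]
Otherwise $\mu(M>2)\le4\nu(M>1)$. Hence the pair $(\mu_{1/2},\nu)$ satisfies the assumption of Lemma \ref{lem:master} with $a:=4+2A/(q-1)$.

We claim that there are $B\le7\Lambda_q$ and $a'=a'(q,A)\ge4$ such that every seminorm satisfies
\begin{align}\label{eq:strong}
\mu(\|x\|>2)\le a'\,\nu(B\|y\|>1).
\end{align}
Write $p:=\nu(B\|y\|>1)$. Since $a'\ge4$, only the case $p\le1/4$ needs an argument.

If $q<2$, take the parameters \eqref{eq:param}. By \eqref{eq:tails} we have $\nu(\beta\|y\|>1)\le A(\beta/B)^qp$ for $\beta\le B$. So the sum in \eqref{eq:master} is at most
\[
\frac{Ap}{B^q}\sum_{r=2}^R\int_0^1\Big(\frac D{r\theta}\Big)^{q/2}d\theta\le\frac{Ap}{(1-q/2)^2}\,\frac{D^{q/2}R^{1-q/2}}{B^q}\le\frac{4Ap}{(1-q/2)^2},
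\]
where the last step is \eqref{eq:DR}. This gives \eqref{eq:strong}.

If $q>2$, use Proposition \ref{prop:john} with $k=1$, $R=\lceil\sqrt d\rceil$ and $B=7\sqrt d$. This is allowed because $\mathcal S_1\subseteq\mathcal S_k$. By (b), the tail bound in (c), and the inequality $\sum_{r\ge1}e^{-r/z}\le z$, the integrand in \eqref{eq:first} is at most
\[
\mathbf 1_{\{B\|y\|>1\}}\big(1+32d\|y\|^2\big)\le2\,\mathbf 1_{\{B\|y\|>1\}}(B\|y\|)^2.
\]
By \eqref{eq:tails}, its $\nu$-integral is at most $2p(1+2A/(q-2))$. Again \eqref{eq:strong} follows.

Let $f$ be even and convex with $f(0)=0$. Apply \eqref{eq:strong} to the seminorms $2\|\cdot\|_s$ and integrate over $s$. By \eqref{eq:layer} and \eqref{eq:scale},
\[
\int f\,d\mu\le a'\int f\,d\nu_{2B}\le\int f\,d\nu_{14a'\Lambda_q}.
\]
Lemma \ref{lem:basic}(a), applied to linear functions, shows that $\mu$ is centred. Now \eqref{eq:sym} completes the proof, with $L=28a'$.\qed

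\section{Extremal examples}\label{sec:lower}

\subsection{A general construction}

We need the following inequality of \cite{ls} and \cite{guedon}. For a log-concave random vector $W$, a seminorm and $t\ge1$,
\begin{align}\label{eq:ls}
\P(\|W\|>t)\le\P(\|W\|>1)^{(t+1)/2}.
\end{align}

\begin{lemma}\label{lem:lc}
For every $q\ge1$ there are $b_q>0$ and $A_q\ge1$ such that the following holds for all log-concave $W$ and all seminorms.
\begin{enumerate}[(a)]
\item $\P\big(\|W\|\ge b_q(\E\|W\|^q)^{1/q}\big)\ge3/4$.
\item Let $Y=W$, or let $Y=\xi W$, where $\xi$ is independent of $W$ and $\P(\xi>t)=\min\{1,(\sigma/t)^q\}$ for some $\sigma>0$. If $\P(\|Y\|>1)\le1/2$, then $\P(\|Y\|>t)\le A_qt^{-q}\,\P(\|Y\|>1)$ for all $t\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $s>0$ and $\P(\|W\|>s)\le3/4$, then integrating \eqref{eq:ls} gives $(\E\|W\|^q)^{1/q}\le L_qs$ for a constant $L_q$. So $b_q:=1/(2L_q)$ works.

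(b) For $Y=W$, \eqref{eq:ls} gives the claim with $2^{-(t-1)/2}$ in place of $A_qt^{-q}$. For $Y=\xi W$, put $V:=\sigma\|W\|$. Then
\[
\P(\|Y\|>t)=\E\min\{1,(V/t)^q\}\le t^{-q}\,\E V^q.
\]
By (a), $\P(\|Y\|>1)\ge\frac34\min\{1,b_q^q\,\E V^q\}$. The left side is at most $1/2$, so the minimum equals its second entry. Hence $\E V^q\le\frac43b_q^{-q}\,\P(\|Y\|>1)$.
\end{proof}

Fix $q\ge1$ and put $\gamma:=\max\{q,3/2\}$. From here on $W$ is uniform on $[-1,1]^d$. Let $B\ge1$, and let $v_1,\dots,v_N$ be unit vectors that span $\R^d$ and satisfy $|\langle v_i,v_j\rangle|\le1/(4B)$ for $i\ne j$. Define
\[
\|x\|:=\max_i|\langle v_i,x\rangle|,\qquad\omega:=\max_{w\in[-1,1]^d}\|w\|,\qquad n(M):=\#\{i:M(v_i)>1\}.
\]

\begin{lemma}\label{lem:example}
Suppose that $\kappa>0$ satisfies
\begin{align}\label{eq:kappa}
\E M(W)\ge\kappa\Big(\frac{n(M)}{4kB}\Big)^{1/\gamma}\qquad\text{for all }M\in\mathcal S_k\text{ with }n(M)\le4kB.
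\end{align}
Then there are symmetric $\mu,\nu\in\mathcal P_1(\R^d)$ with $\mu\sqsubseteq_k\nu$, where $\nu$ has $(q,A_q)$-tails if $q>1$, that have the following property. If
\begin{align}\label{eq:small}
\frac{kB}N\Big(\frac{B\omega}\kappa\Big)^q\le\eta_q,
\end{align}
where $\eta_q>0$ depends only on $q$, then $f(x):=(\|x\|-1/2)_+$ satisfies $\int f\,d\mu>\int f\,d\nu_\lambda$ for all $\lambda\le B/2$.
\end{lemma}

\begin{proof}
Choose $0<\delta\le4^{-d}/2$ so small that $p:=12\delta kB/N\le1$, and set $r:=1/(b_q\kappa)$. Let $\xi\ge0$ be independent of $W$, with
\[
\P(\xi>t)=\begin{cases}p\min\{1,(r/t)^{3/2}\}&\text{if }q=1,\\ \min\{1,p(r/t)^q\}&\text{if }q>1,\end{cases}\qquad t>0.
\]
In both cases $\P(\xi>t)\ge p(r/t)^\gamma$ for $t\ge r$. Let $\mu$ spread mass $\delta$ evenly over the points $\pm v_i$ and put the rest at $0$. Let $K$ be the unit ball of $\|\cdot\|$, and let $\nu$ be the average of the uniform distribution on $K/B$ and the law of $\xi W$. For $q>1$, Lemma \ref{lem:lc}(b) applied to the two components shows that $\nu$ has $(q,A_q)$-tails.

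Let $M=\max_{j\le k}|\langle u_j,\cdot\rangle|$ and $n:=n(M)$, so that $\mu(M>1)=\delta n/N$. We show that $\nu(M>1)$ is at least as large. We may assume $n\ge1$.

Suppose first that some $u_j$ has dual norm greater than $2B$, attained at $y_0\in K$. Then $\langle u_j,y\rangle>B$ on the subset $\frac34y_0+\frac14K$ of $K$. Hence $\nu(M>1)\ge4^{-d}/2\ge\delta$.

Otherwise every $u_j$ can be written as $\sum_it_iv_i$ with $\sum_i|t_i|\le2B$, and then $|\langle u_j,v_i\rangle|\le|t_i|+1/2$. This exceeds $1$ for at most $4B$ indices $i$. So $n\le4kB$ and $z:=(n/(4kB))^{1/\gamma}\le1$. By \eqref{eq:kappa} and Lemma \ref{lem:lc}(a),
\[
\nu(M>1)\ge\frac12\,\P(M(W)\ge b_q\kappa z)\,\P(\xi>r/z)\ge\frac38\cdot\frac{pn}{4kB}\ge\frac{\delta n}N.
\]
Thus $\mu\sqsubseteq_k\nu$.

Finally, $\int f\,d\mu=\delta/2$. For $\lambda\le B/2$ the function $f(\lambda\,\cdot)$ vanishes on $K/B$, so
\[
\int f\,d\nu_\lambda\le\E(B\omega\xi-1)_+\le L_q'\,p\,(B\omega r)^q,
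\]
with $L_1'=3$ and $L_q'=1/(q-1)$ for $q>1$. Under \eqref{eq:small}, the right side is less than $\delta/2$ if $\eta_q$ is small enough.
\end{proof}

\subsection{Proof of Theorems \ref{thm:quantile}(ii) and \ref{thm:atoms}(ii)}\label{sub:lower}

Let $k\le d^\alpha$. By Lemma \ref{lem:basic}(c), and since \eqref{eq:tails} is invariant under dilations, it suffices to satisfy \eqref{eq:kappa} and \eqref{eq:small} with $B\ge c(q,\alpha)\Lambda_q$. We may assume that $d$ is large in terms of $q$ and $\alpha$. Indeed, for the finitely many remaining pairs $(d,k)$ we let $\mu=\nu$ be the law of $W$; testing with a norm then rules out every $\lambda<1$.

If $n(M)\ge1$, then some $u_j$ has $|u_j|>1$. Jensen's inequality gives $\E M(W)\ge\frac12\E M(\epsilon)$ for $\epsilon=(\epsilon_1,\dots,\epsilon_d)$. So Khintchine's inequality yields a universal $c_1>0$ with
\begin{align}\label{eq:c1}
\E M(W)\ge c_1\qquad\text{whenever }n(M)\ge1.
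\end{align}

\emph{Step 1: the term $\sqrt d$.} We use the classical dual BCH codes. Let $m$ be the largest power of two not exceeding $d$, and let $t:=2\lceil\alpha+q+1\rceil$. To each polynomial $P(z)=\sum_{j=1}^ta_jz^{2j-1}$ over $\mathbb F_m$ associate the unit vector
\[
m^{-1/2}\big((-1)^{\operatorname{Tr}P(z)}\big)_{z\in\mathbb F_m}\in\R^m\subseteq\R^d.
\]
Weil's bound \cite[Theorem 5.38]{lidl} states that $|\sum_z(-1)^{\operatorname{Tr}Q(z)}|\le(\deg Q-1)\sqrt m$ for polynomials $Q$ of odd degree. So distinct polynomials give vectors whose scalar product has modulus at most $2t/\sqrt m$. The linear polynomials give a basis of $\R^m$, and we add the remaining coordinate vectors of $\R^d$.

We obtain $N\ge m^t\ge d^{\alpha+q+1}$ vectors, and $B:=\sqrt m/(8t)$ is admissible. By \eqref{eq:c1}, condition \eqref{eq:kappa} holds with $\kappa=c_1$. Since $B,\omega\le\sqrt d$, the left side of \eqref{eq:small} is at most $c_1^{-q}d^{-1/2}$. So \eqref{eq:small} holds for large $d$. This settles the case $H_q\le\sqrt d$. It also settles the case $q>2$, in which $H_q/\sqrt d$ is bounded in terms of $q$.

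\emph{Step 2: the term $H_q$.} Let $1\le q<2$ and $H_q>\sqrt d$. Take $v_i=e_i$, so that $N=d$, $\omega=1$, and every $B\ge1$ is admissible. We claim that, for a universal $c_2>0$,
\begin{align}\label{eq:c2}
\E M(W)\ge c_2\sqrt{n\ell/k}\qquad\text{whenever }n:=n(M)\ge4k\ell.
\end{align}
Assign each of the $n$ counted indices $i$ to one $j$ with $|u_{j,i}|>1$. Cut each of the resulting classes into blocks of size $s:=\lceil n/(2k)\rceil$, and discard the remainders. At most $n/2$ indices are discarded, and $\ell\le s\le n/k$. So there are at least $k/2$ blocks. For a block $J$ assigned to $j(J)$, set
\[
S_J:=\sum_{i\in J}\operatorname{sgn}(u_{j(J),i})\,\epsilon_i,
\]
and let $J^*$ be the first block that maximizes $|S_J|$. Then
\[
\E M(\epsilon)\ge\sum_J\E\big[\mathbf 1_{\{J^*=J\}}\operatorname{sgn}(S_J)\langle u_{j(J)},\epsilon\rangle\big].
\]
Flipping all signs outside $J$ changes neither $J^*$ nor $S_J$. Hence the coordinates outside $J$ contribute nothing to the term of $J$. For $i\in J$, the conditional mean of $\operatorname{sgn}(u_{j(J),i})\epsilon_i$ given all block sums is $S_J/s$. As $|u_{j(J),i}|>1$, we conclude that $\E M(\epsilon)\ge\E\max_J|S_J|$.

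There is a universal $c_3>0$ such that a sum $S$ of $s$ signs satisfies $\P(S\ge c_3\sqrt{s\tau})\ge c_3e^{-\tau}$ for $0<\tau\le s$, see \cite{ms}. Take $\tau=\ell$. Then at least one of the independent sums $S_J$ reaches $c_3\sqrt{s\ell}$ with probability at least $1-e^{-c_3/4}$. This proves \eqref{eq:c2}.

Since $1/\gamma>1/2$, the bounds \eqref{eq:c1} and \eqref{eq:c2} imply \eqref{eq:kappa} with $\kappa:=\min\{c_1,c_2\}\sqrt{B\ell}$, provided that
\begin{align}\label{eq:side}
\sqrt{B\ell}\,(\ell/B)^{1/\gamma}\le1.
\end{align}
Here \eqref{eq:side} is used for the range $1\le n<4k\ell$. With this $\kappa$, the left side of \eqref{eq:small} equals $\min\{c_1,c_2\}^{-q}(B/H_q)^{1+q/2}$. So \eqref{eq:small} holds for $B=c_qH_q$ with a small $c_q>0$. Finally $B\ge c_q\sqrt d$ and $\ell\le\log(2d^\alpha)$, so $B\ge1$ and \eqref{eq:side} hold for large $d$.\qed

\begin{remark}\label{rem:exp}
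For arbitrary $k$, run Step 1 with $N_0=\lceil kd^{q+1}\rceil$ random normalized sign vectors together with the coordinate vectors. By Hoeffding's inequality, with positive probability all their scalar products have modulus at most $2\sqrt{(\log N_0)/d}$. Hence, for every $k$, the optimal factors in Theorems \ref{thm:quantile} and \ref{thm:atoms} (with $A=A_q$) are at least $c(q)\sqrt{d/\log(2kd)}$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:jump}}

The upper bound is a standard averaging argument, also used by \cite{kc}. Let $X\sim\mu$ and $Y\sim\nu$. By Lemma \ref{lem:basic}(a), each coordinate $X_i$ is dominated by $Y_i$ in convex order. Unconditionality gives $\E[Y\mid Y_i]=Y_ie_i$. So every convex $f$ satisfies
\[
\E f(X)\le\frac1d\sum_{i=1}^d\E f(dX_ie_i)\le\frac1d\sum_{i=1}^d\E f(dY_ie_i)\le\E f(dY).
\]

For the lower bound, fix an integer $n>2kd$. Consider the words $v$ of length $|v|\in\{1,\dots,d\}$ over an alphabet of $n$ letters. Number them $\tau(v)=1,\dots,m-1$ in lexicographic order, with each word preceding its extensions. Words of length $d$ are denoted by $b$, and $b|i$ is the prefix of $b$ of length $i$. Set
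\[
p_v:=n^{-|v|-m\tau(v)},\qquad x_v:=n^{(m-1)\tau(v)},\qquad y_{b,i}:=n^{m\tau(b)-\tau(b|i)}.
\]
For every $v$, let $\mu$ spread mass $p_v$ evenly over $\pm x_ve_{|v|}$. For every $b$, let $\nu$ spread mass $p_b$ evenly over the points $(\pm y_{b,1},\dots,\pm y_{b,d})$. Both measures put their remaining mass at $0$. Note that
\begin{align}\label{eq:tree}
y_{b,i}\ge x_v\quad\text{and}\quad p_by_{b,i}=n^{i-d}p_vx_v\qquad\text{for }v=b|i.
\end{align}

\emph{Step 1: the finite tests.} Let $g$ be a maximum of $k+1$ affine functions. After subtracting an affine function we may assume $g\ge0=g(0)$. On $[0,\infty)$, the function $g_i(t):=(g(te_i)+g(-te_i))/2$ is a nonnegative combination of at most $k$ functions $(t-\theta)_+$ with $\theta\ge0$. For each $i$ and each of these $\theta$, mark the first two words $v$ of length $i$ with $x_v>\theta$, as far as they exist. At most $2kd$ words are marked.

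Along the words of a given length, $x_v$ at least doubles at each step, while $p_vx_v$ drops by a factor of at least $n$. So if $v'$ is the second word marked for $(i,\theta)$, then the sum of $p_v(x_v-\theta)_+$ over the later words of length $i$ is at most
\[
\frac{p_{v'}x_{v'}}{n-1}\le\frac2{n-1}\,p_{v'}(x_{v'}-\theta).
\]
It follows that
\[
\int g\,d\mu\le\Big(1+\frac2{n-1}\Big)\Sigma,\qquad\text{where }\Sigma:=\sum_{v\text{ marked}}p_v\,g_{|v|}(x_v).
\]
Assign each $b$ to its longest marked prefix, if it has one. A marked word $v$ of length $i$ receives at least $(1-2kd/n)n^{d-i}$ words $b$. By Jensen's inequality, \eqref{eq:scale} and \eqref{eq:tree}, each of them contributes at least
\[
p_b\,g_i(y_{b,i})\ge p_by_{b,i}\,\frac{g_i(x_v)}{x_v}=n^{i-d}p_v\,g_i(x_v)
\]
to $\int g\,d\nu$. Hence $\int g\,d\nu\ge(1-2kd/n)\Sigma$. By \eqref{eq:scale} and Lemma \ref{lem:basic}(a),
\[
\mu\preceq_k\nu_{\zeta_n}\qquad\text{with}\qquad\zeta_n:=\frac{1+2/(n-1)}{1-2kd/n}.
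\]

\emph{Step 2: failure of convex order.} Let
\[
f(x):=\max_v\big(n^{\tau(v)}|\langle e_{|v|},x\rangle|-n^{m\tau(v)-1}\big)_+.
\]
Then $f(\pm x_ve_{|v|})\ge(1-1/n)n^{m\tau(v)}$, and so
\[
\int f\,d\mu\ge(1-1/n)\sum_vn^{-|v|}=(1-1/n)\,d.
\]
Now let $\lambda\le n$, fix $b$, and let $v$ have length $i$. If $\tau(v)\le\tau(b)$, then $\tau(v)\le\tau(b|i)$, so $\lambda n^{\tau(v)}y_{b,i}\le\lambda n^{m\tau(b)}$. If $\tau(v)>\tau(b)$, then
\[
\lambda n^{\tau(v)}y_{b,i}\le n^{m-1+m\tau(b)}\le n^{m\tau(v)-1},
\]
so the term of $v$ vanishes. Thus $f(\lambda y)\le\lambda n^{m\tau(b)}$ at the atoms $y$ of $\nu$ that belong to $b$. Summing over $b$ gives $\int f\,d\nu_\lambda\le\lambda$.

Therefore the pair $(\mu,\nu_{\zeta_n})$ requires a dilation of at least $(1-1/n)d/\zeta_n$. This tends to $d$ as $n\to\infty$.\qed

\section{Remaining proofs}\label{sec:rem}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
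(a) For $\rho=\sum_{j=0}^k\rho_j\delta_{z_j}$, Kantorovich duality reads
\[
C(\nu,\rho)=\inf_{b\in\R^{k+1}}\Big(\int\max_j\big(\langle z_j,y\rangle-b_j\big)\,\nu(dy)+\sum_j\rho_jb_j\Big),
\]
and likewise for $\mu$. This gives the ``if'' part. Conversely, let $f=\max_j(\langle z_j,\cdot\rangle-b_j)$. Let $j(x)$ be the first maximizing index at $x$, and set $\rho_j:=\mu(j(x)=j)$. Coupling $x$ with $z_{j(x)}$ shows that
\[
\int f\,d\mu\le C(\mu,\rho)-\sum_j\rho_jb_j\le C(\nu,\rho)-\sum_j\rho_jb_j\le\int f\,d\nu.
\]

(b) We have $(M-t)_+=\max\{f_+,f_-\}$ with $f_\pm(x):=(\max_j\langle\pm u_j,x\rangle-t)_+$. Apply (a) to $f_+$ and $f_-$ and add.

(c) Let $f$ be a maximum of $k+1$ affine functions. After subtracting one that is active at the origin, we have $f(x)=\max_{j\le k}(\langle u_j,x\rangle-t_j)_+$ with $t_j\ge0$. Let $\tilde f(x):=\max\{f(x),f(-x)\}$. For $s>0$ the set $\{\tilde f>s\}$ has the form $\{M>1\}$ with $M\in\mathcal S_k$. Hence
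\[
\int f\,d\mu\le\int\tilde f\,d\mu\le\int\tilde f\,d\nu\le2\int f\,d\nu\le\int f\,d\nu_2,
\]
and (a) applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tails}]
Apply Lemma \ref{lem:master} to $\|\cdot\|/t$ with $a=k=1$, $R=\lceil\sqrt d\rceil$ and $B=8\sqrt d$. The right side of \eqref{eq:master} is at most $4R\,\nu(B\|y\|>t)$, and $4R\le8\sqrt d$.

Conversely, let the statement hold for some $\Gamma$. The case $\mu=\nu$ shows that $\Gamma\ge1$. Take the measures of Lemma \ref{lem:example} for $v_i=e_i$, $k=q=1$ and $B=2\Gamma$. Since $\ell<1$, condition \eqref{eq:side} holds, and therefore so does \eqref{eq:kappa}. We have $\mu(\|x\|>1/2)=\delta$ and $\nu(\Gamma\|y\|>1/2)\le p/2=12\delta\Gamma/d$. So $\Gamma^2\ge d/12$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:norms}]
Use Proposition \ref{prop:john} with the parameters \eqref{eq:param} for $q=1$. By (a),
\[
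(\|x\|-t)_+\le4\sum_r\E(M_r(x)-t)_+.
\]
By (b), (c) and \eqref{eq:DR},
\[
\sum_r\E(M_r(y)-t)_+\le\mathbf 1_{\{B\|y\|>t\}}\big(B+2\sqrt{DR}\big)\|y\|\le18\Lambda_1\|y\|\,\mathbf 1_{\{B\|y\|>t\}}.
\]
Lemma \ref{lem:basic}(b) and $B=4\Lambda_1$ now give
\[
\int(\|x\|-t)_+\,d\mu\le\int_{\{B\|y\|>t\}}144\Lambda_1\|y\|\,d\nu\le\int(148\Lambda_1\|y\|-t)_+\,d\nu.
\]
Optimality follows from Lemma \ref{lem:basic}(c) and Section \ref{sub:lower} with $q=1$, where all violations are witnessed by functions of the form $(\|x\|-t)_+$.
\end{proof}

\end{document}
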